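# Pan-Private Density Estimation for Ordered Events: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan-privacy requires a streaming algorithm to remain differentially private even if an intruder reads its memory once. Under this requirement, the fraction of users that appear in a stream can be estimated with an error that does not depend on the stream length. In this work, we ask which other properties of a user's event sequence allow this, and we answer the question for every property recognized by a finite automaton. With $k$ events per user, the number of users needed for constant accuracy is either bounded, or polynomial in $k$, or at least $\exp(\Omega(k^{1/3}))$. Two forbidden patterns in the syntactic monoid decide the case. The classification is not symmetric in time. The fraction of users whose *last* event has a given type can be estimated with mean squared error $O(1/U)$, where $U$ is the number of users. For the *first* event, the optimal mean squared error at privacy budget $\varepsilon$ is $(1+o(1))\,k/(16U\sinh^2(\varepsilon/2))$ when $1\ll k\ll U$.

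**Keywords:** user-level pan-privacy; data streams; regular languages; lower bounds

## 1 Introduction

Many statistics about the users of a service depend on the order of their actions. An analyst may want the fraction of users who saw an advertisement and later made a purchase, whose first visit came from a search engine, or who failed two logins in a row. A trusted curator can run a small automaton for each user and perturb the final count. However, the states of these automata are sensitive, and a subpoena or a break-in exposes them.

Pan-privacy, introduced by Dwork et al. [9], addresses this threat. Their density estimator stores a noisy bit per user and redraws it whenever the user appears. Digalakis, Karystinos, and Garofalakis [7] tune the two distributions of this bit optimally. They also observe that redrawing handles alternating insertions and deletions, though not general turnstile updates. Thus two particular automata, "has appeared" and "the last update is an insertion," can be run privately forever with no loss of accuracy. *Which automata can?*

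***Outline & Contributions:*** We classify all regular properties into three classes (Theorem 2.4); Table 1 gives examples. Section 3 extends the estimator of [7] to every regular property whose error can be made independent of the stream length. Section 4 treats the basic obstruction, the first event of a user, and determines its optimal error including the leading constant. Section 5 gives a polynomial upper bound for the middle class. Section 6 proves a stretched-exponential lower bound for all remaining properties. The lower bounds hold for every constant privacy budget and for algorithms with unlimited memory. All proofs are in the Appendix.

| Property of a user's events | Users needed |
|---|---|
| The last event is $\mathtt a$ | $\Theta(1)$ |
| Some $\mathtt a$ is eventually followed by $\mathtt b$ | $\Theta(1)$ |
| The first event is $\mathtt a$ | $\Theta(k)$ |
| $\mathtt{aa}$ occurs | $\exp(\Theta(k^{1/3}))$ |
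| $\mathtt{aa}$ occurs an odd number of times | $\exp(\Theta(k))$ |

*Table 1: Users needed for constant accuracy, with $k$ events per user.*

## 2 System Models & Definitions

We write $\mathrm{Sign}(\mu)$ for a fresh $\pm1$ random variable with mean $\mu$. Two distributions are *$\varepsilon$-close* if each is at most $\exp(\varepsilon)$ times the other. Vectors are rows, and $|x|$ is the Euclidean norm.

### 2.1 The Streaming Model

There are $U$ users and a finite alphabet $\Sigma$ of events. A stream $S$ has $T=kU$ slots, where $k$ is a positive integer. Each slot is blank or holds an update $(u,\sigma)$. The *history* $w_u\in\Sigma^*$ lists the events of user $u$ in order, so the average history has length at most $k$. The *density* of a language $L\subseteq\Sigma^*$ is
$$d_L(S)=\frac1U\,|\{u:w_u\in L\}|.$$
Ordinary stream density is the case $L=\Sigma^+$.

An algorithm has a random initial state. At each slot it makes one randomized transition, which may depend on the time, and at the end it computes a randomized output from its state. Any randomness that it retains is part of the state.

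### 2.2 Privacy Definition: Pan-Privacy

**Definition 2.1 (User-level pan-privacy [9]).** Two streams are *adjacent* if they become equal when all updates of some one user are replaced by blanks. An algorithm is *$\varepsilon$-pan-private* if, for all adjacent streams and every time $t$, the two distributions of the pair (state at time $t$, output) are $\varepsilon$-close.

**Definition 2.2 (User complexity).** Fix $\varepsilon>0$ and $0<\alpha\le1/10$. Then $N_L(k)$ is the least $U$ for which some $\varepsilon$-pan-private algorithm estimates $d_L$ with mean squared error (MSE) at most $\alpha^2$ on every stream of $kU$ slots.

Hidden constants may depend on $L$, $\varepsilon$, and $\alpha$. If only the output had to be private, the Laplace mechanism would give $N_L(k)=O(1)$ for every $L$.

### 2.3 Regular Properties and the Trichotomy

Words $v,v'$ are equivalent if $xvy\in L\Leftrightarrow xv'y\in L$ for all words $x,y$. The equivalence classes $[v]$ form the *syntactic monoid* $M_L$ under concatenation. It is finite exactly when $L$ is regular, and it can be computed from an automaton for $L$. An element $e$ is *idempotent* if $e^2=e$.

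**Definition 2.3 (Pairs and triples).** A *first-touch pair* consists of idempotents $e\ne f$ with
$$ef=e,\qquad fe=f.$$
A *coincidence triple* consists of such a pair and an idempotent $g$ with
$$eg=g,\qquad ge=e,\qquad gf\ne e.$$

A pair encodes the question "which came first?", since any product of $e$'s and $f$'s equals its first factor. A triple encodes "was $g$ immediately followed by $f$?", since $ee=ef=ge=e\neq gf$.

**Theorem 2.4 (Trichotomy).** *Let $L$ be regular.*

1. *If $M_L$ has no first-touch pair, then $N_L(k)=O(1)$.*
2. *If $M_L$ has a first-touch pair but no coincidence triple, then $\Omega(k)\le N_L(k)\le k^{O(1)}$.*
3. *If $M_L$ has a coincidence triple, then $\exp(\Omega(k^{1/3}))\le N_L(k)\le\exp(O(k))$.*

The theorem combines Theorems 3.2, 4.5, 5.3, and 6.1.

**Example.** Groups and commutative monoids have no pair. Neither does $M_L$ when $L$ is closed under inserting letters: in any context, acceptance of $e$ implies acceptance of $fe=f$, and vice versa. This covers all funnels $\Sigma^*\sigma_1\Sigma^*\cdots\sigma_r\Sigma^*$. Over $\Sigma=\{\mathtt a,\mathtt b\}$, the language $\Sigma^*\mathtt a$ is in the first class and its reversal $\mathtt a\Sigma^*$ is in the second. The language $\Sigma^*\mathtt{aa}\Sigma^*$ is in the third, with $e=[\mathtt b]$, $f=[\mathtt{ab}]$, and $g=[\mathtt{ba}]$.

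### 2.4 Privacy Mechanism: Registers

A *register scheme* keeps an independent random register for each user and changes it, by a randomized rule, only on that user's events. The distributions of the register after any two histories must be $\varepsilon/2$-close. At the end, each register is converted to a *score* in $[-B,B]$. The output is the average score plus $\mathrm{Laplace}(0,4B/(\varepsilon U))$ noise.

**Lemma 2.5.** *A register scheme is $\varepsilon$-pan-private, and its output has variance at most $(1+32/\varepsilon^2)B^2/U$. In particular, if its bias is always at most $\alpha/2$, then $N_L(k)=O(1+B^2)$.*

### 2.5 Related Work: Pan-Privacy and Automata

The pan-private estimators of Dwork et al. [9] and Mir et al. [13] concern statistics of per-user totals. Mir et al. and Balcer et al. [4] prove lower bounds of order $U^{-1/2}$ on the error of density estimation, and these do not grow with the stream length. Cheu and Ullman [5] prove exponential lower bounds for high-dimensional learning problems with one record per user. Feldman et al. [11] obtain an error bound that grows as the square root of the time horizon, as ours does in Section 4. Their intruder sees *every* state of a device, and their problem is ordinary density, which is easy under one intrusion. We know of no earlier classification of order-dependent properties in this model.

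Regular languages have been classified in other models, including communication [16] and quantum queries [1], and embedding hard problems through the syntactic monoid is standard there. The closest result is that of Ambainis et al. [3]; see also [12]. They show that doubly stochastic automata recognize exactly the languages whose monoids have neither a first-touch pair nor its mirror image. Our first class is the larger, one-sided variety known as $\mathbf{EL}$. Lemmas 3.1, 5.2, and A.1 belong to the classical structure and representation theory of finite monoids (see [2]). We prove them for completeness and claim no novelty for them.

We also borrow several techniques. Differentiating the expected output in Theorem 4.3 follows Cramér–Rao and fingerprinting arguments [10]. The spherical register of Section 5 resembles the randomizer of Duchi et al. [8]. Markov's polynomial inequality is used as by Nisan and Szegedy [14]. The exponent $1/3$, and the use of a short arc of the unit circle, have precedents in population recovery [6, 15].

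## 3 Length-Independent Pan-Private Estimator

### 3.1 Suffix Tests: An Overview

We store noisy answers to the questions "would the user be accepted if $v$ came next?" For a language $q$, put $v\cdot q=\{w:wv\in q\}$, and let $Q=\{v\cdot L:v\in\Sigma^*\}$. The set $Q$ is finite, and $M_L$ acts on it on the left.

Consider the graph on $Q$ with edges $q\to\sigma\cdot q$, and call its strongly connected components simply *components*. On event $\sigma$, the new answer to $q$ is the old answer to $\sigma\cdot q$. Copying one noisy bit exactly into two positions would be unsafe, because their equality would reveal the event. The next lemma shows that this never happens within a component.

**Lemma 3.1.** *Suppose that $M_L$ has no first-touch pair. If $q$, $q'$, and $\sigma\cdot q=\sigma\cdot q'$ lie in one component, then $q=q'$.*

We therefore move bits without noise inside components and add noise only between components. Each piece of information is degraded a bounded number of times.

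### 3.2 Estimator & Analysis

Call $\emptyset$ and $\Sigma^*$ *trivial*, and assume that $L$ is not trivial. Let $n$ be the number of nontrivial members of $Q$. Let $h(q)$ be the largest number of nontrivial components met by a path starting at $q$. Put $\chi_q(w)=1$ if $w\in q$ and $\chi_q(w)=-1$ otherwise.

> **Algorithm 1: `SuffixBern`** (register of one user)
>
> 1. Set $\eta=\tanh(\varepsilon/(4n))$.
> 2. For each $q\in Q$, draw $b_q\sim\mathrm{Sign}(\eta^{h(q)}\chi_q(\text{empty word}))$.
> 3. On event $\sigma$, simultaneously replace each $b_q$ by $\mathrm{Sign}(\eta^{h(q)-h(\sigma\cdot q)}\,b_{\sigma\cdot q})$.
> 4. The score is $(1+\eta^{-h(L)}b_L)/2$.

**Theorem 3.2.** *If $M_L$ has no first-touch pair, then Algorithm 1 is a register scheme. On streams of any length, its estimate is unbiased and has MSE at most $(1+32/\varepsilon^2)\,\eta^{-2h(L)}/U$.*

For $L=\Sigma^+$, the register is exactly the bit of the estimator `OptBern` of [7], with state budget $\varepsilon/2$.

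## 4 Optimal Pan-Private First-Touch Estimator

In this section $\Sigma=\{\mathtt a,\mathtt b\}$ and, until Theorem 4.5, $L=\mathtt a\Sigma^*$. We identify $\mathtt a$ with $+1$ and $\mathtt b$ with $-1$.

### 4.1 Estimator & Analysis

The bit of [7] has mean $-\eta$ before a user appears and mean $\eta$ afterwards. Hence
$$c(b)=\frac{\eta-b}{2\eta}$$
is an unbiased estimate of the indicator that the user is new. We weight each event by this estimate just before the bit is discarded.

The difficulty is that one user may contribute up to $T$ terms to the weighted sum. However, all of these terms except the first have the same mean and variance. A small amount of smooth noise hides the remaining differences.

> **Algorithm 2: `FirstBern`**
>
> 1. Set $\varepsilon_0=\varepsilon-12T^{-1/5}$, $\eta=\tanh(\varepsilon_0/2)$, and $\lambda=T^{2/5}/\eta$. Let $\varphi$ be the density $\operatorname{sech}(x/\lambda)/(\pi\lambda)$.
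> 2. Draw $Z\sim\varphi$, and draw $b_u\sim\mathrm{Sign}(-\eta)$ for each user.
> 3. On update $(u,x)$, add $x\,c(b_u)$ to $Z$ and then redraw $b_u\sim\mathrm{Sign}(\eta)$.
> 4. On a blank, add $c(\mathrm{Sign}(\eta))$ to $Z$.
> 5. At the end, draw $\xi\sim\varphi$ and return $\frac1{2U}\big(Z+\sum_u(1-c(b_u))+\xi\big)$.

We assume that $T\ge6$ and $\varepsilon_0>0$. We treat privacy first and accuracy second.

**Theorem 4.1.** *Algorithm 2 is $\varepsilon$-pan-private.*

**Theorem 4.2.** *Algorithm 2 is unbiased, and its MSE is*
$$\frac{k+1}{16U\sinh^2(\varepsilon_0/2)}+\frac{\pi^2T^{4/5}}{8\eta^2U^2}.$$

### 4.2 On the Optimality of the Estimator

An accurate algorithm must react to a user's first event. Its state cannot reliably tell whether an event is the first, so it must also react to later events, and each reaction adds variance.

**Theorem 4.3.** *Let $k\ge2$, $0<\rho<1/2$, and $\alpha>0$. If an $\varepsilon$-pan-private algorithm estimates the density of $\mathtt a\Sigma^*$ with MSE at most $\alpha^2$, then*
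$$2\alpha\sqrt U+1\ \ge\ \frac{(1-2\alpha/\rho)\sqrt{(1-2\rho)(k-1)}}{2\sinh(\varepsilon/2)}.$$

**Corollary 4.4.** *We have $N_{\mathtt a\Sigma^*}(k)=\Theta(k)$. Moreover, for fixed $\varepsilon$, as $k\to\infty$ and $k/U\to0$, the optimal worst-case MSE over all $\varepsilon$-pan-private algorithms is*
$$(1+o(1))\,\frac{k}{16U\sinh^2(\varepsilon/2)}.$$

Thus the symmetric Bernoulli distributions of [7] attain the best possible constant for this problem. The lower bound extends to every language with a pair.

**Theorem 4.5.** *If $M_L$ has a first-touch pair, then $N_L(k)=\Omega(k)$.*

## 5 Pan-Private Estimator Using Continuous Registers

### 5.1 Running Contractions Privately

Let $x,y\in\mathbb R^n$ with $x\neq0$, and let $A_\sigma$ be $n\times n$ *contractions*, that is, matrices of spectral norm at most one. Write $A_w$ for their product along a word $w$. Every contraction is the mean of a random orthogonal matrix: in its singular value decomposition, replace each singular value $s$ by $\mathrm{Sign}(s)$.

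> **Algorithm 3: `Sphere`** (register of one user)
>
> 1. Set $\eta=\tanh(\varepsilon/4)$. Draw a unit vector $X$ with density $1+\eta\langle X,x\rangle/|x|$ relative to the uniform distribution.
> 2. On event $\sigma$, draw an orthogonal matrix $O$ with mean $A_\sigma$ and replace $X$ by $XO$.
> 3. The score is $n|x|\langle X,y\rangle/\eta$.

**Theorem 5.1.** *Algorithm 3 is a register scheme with $B=n|x||y|/\eta$. On history $w$, its score has mean $\langle xA_w,y\rangle$.*

### 5.2 Estimator & Analysis

It remains to represent $L$ by matrices that are nearly contractions. The absence of triples makes this possible.

**Lemma 5.2.** *Let $M$ be a finite monoid of real matrices, containing the identity matrix, with no invariant subspace other than zero and the whole space. If $M$ has no coincidence triple, then in a suitable basis all its elements are contractions.*

**Theorem 5.3.** *If $L$ is regular and $M_L$ has no coincidence triple, then $N_L(k)=O(k^{2|M_L|-2})$. For every language $L$, we have $N_L(k)\le\exp(O(k))$.*

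## 6 The Cost of Coincidences

**Theorem 6.1.** *If $M_L$ has a coincidence triple, then $N_L(k)\ge\exp(\Omega(k^{1/3}))$.*

The main step of the proof concerns one user whose coincidences occur at rate $z$. The expected output is a polynomial in $z$, and we show that its modulus is at most $\exp(O(k|z|^2))$ throughout the complex plane. This needs only the privacy of each state separately. Such a polynomial cannot follow the true acceptance probability, which changes on the scale $z\approx1/k$.

Both ends of the range in Theorem 2.4(3) are attained over $\Sigma=\{\mathtt a,\mathtt b\}$.

**Theorem 6.2.** *For $L=\Sigma^*\mathtt{aa}\Sigma^*$, we have $N_L(k)=\exp(\Theta(k^{1/3}))$.*

**Theorem 6.3.** *If $L$ consists of the words with an odd number of (possibly overlapping) occurrences of $\mathtt{aa}$, then $N_L(k)=\exp(\Theta(k))$.*

## 7 Conclusions

We determined which finite-state properties admit pan-private density estimators that are insensitive to the stream length. Remembering which of two things came first is the only obstruction. Detecting coincidences is the only obstruction to a polynomial cost. We have not determined the exact exponent for each language in the second class, or all growth rates in the third. The case of approximate differential privacy also remains open.

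## Appendix

Throughout, $\Lambda=\exp(\varepsilon)$ and $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm. In a finite semigroup, $\omega\ge2$ is an integer such that every $x^\omega$ is idempotent. In the lower bounds, $F$ is the output of the algorithm, clipped to $[0,1]$ without loss of generality.

### A Proofs for Sections 2 and 3

**Proof of Lemma 2.5.** Let two streams differ in user $u$. The registers are independent and only that of $u$ is affected, so the states are $\varepsilon/2$-close. Now condition on the state at time $t$. The other users' final scores have the same distribution in both streams. The score of $u$ moves the average by at most $2B/U$, so the Laplace noise makes the conditional outputs $\varepsilon/2$-close. The variance is at most $B^2/U+32B^2/(\varepsilon U)^2$. ∎

**Lemma A.1.** *Let $\gamma:M\to M'$ be a surjective homomorphism of finite semigroups. If $M'$ has a first-touch pair, so does $M$. The same holds for coincidence triples.*

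*Proof.* Let $e,f$, and possibly $g$, be the elements of $M'$. Among the idempotent preimages of $e$, choose $\bar e$ with $|\bar eM\bar e|$ smallest.

Suppose that $x\in\bar eM\bar e$ and $\gamma(x)=e$. Then $x^\omega Mx^\omega\subseteq\bar eM\bar e$, and equality holds by minimality. So $\bar e\in x^\omega Mx^\omega$, which gives $\bar e=\bar ex^\omega=x^\omega$.

Take preimages $f_0,g_0$ of $f,g$, and put $\bar f=(f_0\bar e)^\omega$ and $\bar g=(\bar eg_0)^\omega$. These are idempotent preimages of $f$ and $g$, with $\bar f\bar e=\bar f$ and $\bar e\bar g=\bar g$. Since $efe=ege=e$, the previous paragraph gives
$$\bar e\bar f=(\bar ef_0\bar e)^\omega=\bar e,\qquad\bar g\bar e=(\bar eg_0\bar e)^\omega=\bar e.$$
Finally, $\bar e\ne\bar f$ and $\bar g\bar f\ne\bar e$ because their images differ. ∎

**Proof of Lemma 3.1.** Suppose that $q\ne q'$. Follow $\sigma$ by a path back to $q$, or back to $q'$. This gives $x,y\in M_L$ with $x\cdot q=x\cdot q'=q$ and $y\cdot q=y\cdot q'=q'$. Restriction to $\{q,q'\}$ maps the semigroup generated by $x,y$ onto the two constant maps. These form a first-touch pair under composition. By Lemma A.1, $M_L$ has a pair, a contradiction. ∎

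**Proof of Theorem 3.2.** We have $\chi_q(w\sigma)=\chi_{\sigma\cdot q}(w)$. By induction, $\mathbb E\,b_q=\eta^{h(q)}\chi_q(w)$ after history $w$. So the score is unbiased, and it is bounded by $B=\eta^{-h(L)}$.

For privacy, note that the bits of trivial languages are constants. Order the nontrivial components $C_1,C_2,\dots$ so that edges leaving a component lead to earlier or trivial components. The function $h$ is constant on each component and drops by at least one along every leaving edge.

Fix a history and condition on the entire trajectories of the bits in $C_1,\dots,C_{i-1}$. The signs drawn for $C_i$, initially or through leaving edges, are then independent with means in $[-\eta,\eta]$. All other updates in $C_i$ move existing bits, and by Lemma 3.1 they never duplicate one. So the bits in $C_i$ are always distinct draws, and each pattern on $C_i$ has conditional probability between $(\frac{1-\eta}2)^{|C_i|}$ and $(\frac{1+\eta}2)^{|C_i|}$.

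By averaging, the same bounds hold given only the current bits of the earlier components. Multiplying over $i$, the probabilities of a register value under two histories have ratio at most $(\frac{1+\eta}{1-\eta})^n=\exp(\varepsilon/2)$. Lemma 2.5 completes the proof. ∎

### B Proofs for Section 4

The following is a multiplicative form of Lindeberg's replacement argument.

**Lemma B.1.** *Let $\xi\sim\varphi$ and $0<\beta\le1/2$. Let $Y,Y'$ be independent of $\xi$ and bounded in absolute value by $\beta\lambda$. Then $\xi+Y$ and $\xi+Y'$ are $2\beta$-close. If $Y,Y'$ have equal means and variances, the two sums are $2\beta^3$-close.*

*Proof.* With $s=\tanh(x/\lambda)$, we have $\varphi'=-s\varphi/\lambda$ and $\varphi'''=(5s-6s^3)\varphi/\lambda^3$. The first identity gives $|\log\varphi(x-y)-\log\varphi(x)|\le\beta$ for $|y|\le\beta\lambda$, which proves the first claim.

The second identity gives $|\varphi'''|\le2\varphi/\lambda^3$. When two moments agree, Taylor's theorem yields
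$$|\mathbb E\varphi(x-Y)-\mathbb E\varphi(x-Y')|\le\tfrac23\beta^3\exp(\beta)\varphi(x)\le\tfrac23\beta^3\exp(2\beta)\,\mathbb E\varphi(x-Y').$$
The last factor $\frac23\beta^3\exp(2\beta)$ is at most $2\beta^3$, and the roles of $Y,Y'$ can be exchanged. ∎

**Proof of Theorem 4.1.** Put $\beta=T^{-2/5}$. Every term $\pm c(b)$ or $1-c(b)$ is bounded by $1/\eta=\beta\lambda$. On a fixed stream all signs are independent, and each is used in exactly one term. Closeness survives the addition of independent variables, so Lemma B.1 lets us replace terms one at a time. Let two streams differ in user $u$.

*The state.* At time $t$, the current bits are independent of $Z$, and their two distributions are $\varepsilon_0$-close. Terms of $Z$ from other users have the same distribution in both streams. Every remaining term has mean zero and variance $(1-\eta^2)/(4\eta^2)$, except at the first update of $u$. There are at most two exceptional slots, one for each stream. So the two distributions of $Z$ are $(4\beta+2t\beta^3)$-close.

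*The output.* Condition on the state at time $t$. The later terms remain independent, and those of other users again have the same distribution in both streams. The exceptional terms are now the first update of $u$ after time $t$ in either stream, and the final term $1-c(b_u)$. Using the fresh noise $\xi$, the conditional outputs are $(6\beta+2(T-t)\beta^3)$-close.

The total is $\varepsilon_0+10\beta+2T\beta^3\le\varepsilon_0+12T^{-1/5}=\varepsilon$. ∎

**Proof of Theorem 4.2.** A user with first event $x$ contributes $x+1$ to the expected sum. Absent users and blanks contribute zero. So the estimate is unbiased. The sum has $T+U$ independent terms of variance $(1-\eta^2)/(4\eta^2)=1/(4\sinh^2(\varepsilon_0/2))$, and two noise terms of variance $\pi^2\lambda^2/4$. Dividing by $4U^2$ gives the formula. ∎

**Proof of Theorem 4.3.** Put $\kappa=2\sinh(\varepsilon/2)$ and $p=\rho/(k-1)$.

*The input distribution.* Give each user $k$ consecutive slots, and generate the users independently. User $u$ starts at a random slot $\tau_u$, equal to $1$ with probability $1-\rho$ and to each of $2,\dots,k$ with probability $p$. For $j\ge2$, let $P_j=\mathbb P(\tau_u<j)\ge1-\rho>p$.

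Fix $\theta\in[-1,1]$. Slots before $\tau_u$ are blank. Given $\tau_u$, the other slots hold independent signs $x_{uj}$ with mean

- $0$, if $j=1$;
- $\theta$, if $j=\tau_u\ge2$;
- $\theta_j=-\theta p/P_j$, if $j>\tau_u$.

The density has mean $(1+\rho\theta)/2$ and variance at most $1/(4U)$. Therefore the polynomial $m(\theta)=\mathbb EF$ satisfies $m(1)-m(-1)\ge\rho-2\alpha$. By the mean value theorem and the triangle inequality, we can fix $\theta$ with
$$m'(\theta)\ge\frac\rho2-\alpha,\qquad\sqrt{\operatorname{var}F}\le\alpha+\frac1{2\sqrt U}.\tag{1}$$

*The influence of a slot.* For $j\ge2$, let $s_{uj}$ be the state just before slot $(u,j)$. The input after this slot has the same distribution for every past with $\tau_u\le j$. So there are functions $G_{uj},D_{uj}$ such that, on this event,
$$\mathbb E[F\mid\text{earlier inputs and states},\ x_{uj}]=G_{uj}(s_{uj})+x_{uj}D_{uj}(s_{uj}).\tag{2}$$
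Let $\nu_{uj}$ and $\mu_{uj}$ be the distributions of $s_{uj}$ given $\tau_u=j$ and given $\tau_u<j$, respectively. They are mixtures of state distributions on prefixes that differ only in user $u$, so they are $\varepsilon$-close.

The ratio $R=d\nu_{uj}/d\mu_{uj}$ has mean one and satisfies $(\Lambda-R)(R-1/\Lambda)\ge0$. Taking expectations gives $\operatorname{var}R\le\Lambda+1/\Lambda-2=\kappa^2$.

By (2), the derivative of $\mathbb EF$ with respect to the mean of $x_{uj}$ on $\{\tau_u=j\}$ is $p\int D_{uj}\,d\nu_{uj}$. With respect to its mean on $\{\tau_u<j\}$, the derivative is $P_j\int D_{uj}\,d\mu_{uj}$. The chain rule and Cauchy–Schwarz give
$$m'(\theta)=p\sum_{u,\,j\ge2}\int D_{uj}\,d(\nu_{uj}-\mu_{uj})\le p\kappa\sum_{u,\,j\ge2}\|D_{uj}\|_{\mu_{uj}}.\tag{3}$$

*The variance.* The variables $Y_{uj}=\mathbf 1(\tau_u<j)(x_{uj}-\theta_j)D_{uj}(s_{uj})$ are martingale differences, so they are centered and orthogonal. By (2),
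$$\mathbb E[FY_{uj}]=\mathbb E[Y_{uj}^2]=P_j(1-\theta_j^2)\|D_{uj}\|_{\mu_{uj}}^2.$$
Also $P_j(1-\theta_j^2)\ge P_j-p\ge1-2\rho$. Bessel's inequality now gives
$$\operatorname{var}F\ge(1-2\rho)\sum_{u,\,j\ge2}\|D_{uj}\|^2_{\mu_{uj}}.$$
Apply Cauchy–Schwarz to the $U(k-1)$ terms of (3), and use (1):
$$\frac\rho2-\alpha\le\rho\kappa\sqrt{\frac U{(k-1)(1-2\rho)}}\Big(\alpha+\frac1{2\sqrt U}\Big).$$
This rearranges to the claim. ∎

**Proof of Corollary 4.4.** For large $T$, Theorem 4.2 gives MSE $O(k/U)$, so $N_{\mathtt a\Sigma^*}(k)=O(k)$. Theorem 4.3 with $\rho=2/5$ gives the matching lower bound. In the stated limit, Theorem 4.2 gives the claimed constant as an upper bound. Any algorithm that does at least as well has $\alpha=O(\sqrt{k/U})$. Theorem 4.3 with $\rho=(k/U)^{1/4}$ then gives $2\alpha\sqrt U\ge(1-o(1))\sqrt k/\kappa$. ∎

**Proof of Theorem 4.5.** Choose words $v_e,v_f$ representing the pair. Choose words $x,y$ such that exactly one of $xv_ey$ and $xv_fy$ lies in $L$, say the former. Let $\ell$ bound the lengths of these four words.

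Use the input distribution from the proof of Theorem 4.3 with $k'=\lfloor k/\ell\rfloor-2$ positions per user. Encode each position in $\ell$ slots, as $v_e$ for $+1$, as $v_f$ for $-1$, and as blanks for a blank. Put $x$ before and $y$ after each user's positions, and pad with blanks throughout.

Every nonempty product of $e$'s and $f$'s equals its first factor. So a history is in $L$ exactly when its first sign is $+1$. The proof of Theorem 4.3 applies unchanged with $k'$ in place of $k$, and $\rho=2/5$ gives $U=\Omega(k)$. ∎

### C Proofs for Section 5

**Proof of Theorem 5.1.** If $X$ has density $1+\eta\langle X,v\rangle$ and $O$ is a fixed orthogonal matrix, then $XO$ has the density of the same form with $vO$ in place of $v$. Averaging over $O$ replaces $v$ by $vA_\sigma$. After history $w$ we therefore have $v=xA_w/|x|$, which has norm at most one. All these densities lie in $[1-\eta,1+\eta]$, so they are $\varepsilon/2$-close. Finally, $\mathbb EX=\eta v/n$. ∎

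**Proof of Lemma 5.2.** Let $M$ act on the space $V$ of row vectors, and let $J$ be the set of its elements of least nonzero rank. A product with a factor in $J$ is in $J$ or is zero. We use two facts.

(a) *If $x,y$ are nonzero matrices, then $xcy\ne0$ for some $c\in M$.* Indeed, the rows of the matrices $xc$ span a nonzero invariant subspace, which must be $V$. The same holds when $x$ is a nonzero vector.

(b) *If $m\in J$, $c\in M$, and $mcm\ne0$, then $(cm)^\omega$ fixes $Vm$ pointwise.* Indeed, $mcm$ has the same rank as $m$, so $cm$ maps $Vm$ bijectively to itself. A bijective idempotent map is the identity.

*Step 1: $J$ contains no first-touch pair.* Suppose that $e,f\in J$ form one. By (a), $ec(e-f)\ne0$ for some $c$. Since $e=ef$, also $fc(e-f)\ne0$. One of $ece$ and $ecf=e(fcf)$ is nonzero. Exchanging $e$ and $f$ if necessary, we may assume that $z=ece\ne0$.

By (b), $z^\omega=e(ce)^\omega=e$. Put $g=z^{\omega-1}ec$. Then $eg=g$ and $ge=e$, so $g^2=geg=g$. Moreover,
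$$z(gf-e)=zg(f-e)=ec(f-e)\ne0.$$
So $e,f,g$ form a coincidence triple, a contradiction.

*Step 2: if $m,m'\in J$, $a\in M$, and $am=am'\ne0$, then $m=m'$.* By minimality of the rank, $Vm=Vam=Vm'$. By (a), choose $c$ with $mcam\ne0$, and put $b=(cam)^{\omega-1}ca$. By (b), the matrix $bm=bm'=(cam)^\omega$ fixes $Vm$ pointwise. Hence
$$mbm=mbm'=m,\qquad m'bm=m'bm'=m'.$$
It follows that $e=mb$ and $f=m'b$ are idempotents in $J$ with $ef=e$ and $fe=f$. By Step 1, $e=f$, and so $m=em=fm=m'$.

*Step 3.* Define $\|v\|_*^2=\sum_{m\in J}|vm|^2$. By (a), this quadratic form is positive definite. By Step 2, for each $a\in M$ the nonzero products $am$ are distinct elements of $J$. Therefore $\|va\|_*\le\|v\|_*$. Choose an orthonormal basis for this form. ∎

**Proof of Theorem 5.3.** Let $M_L$ act by right multiplication on the real vector space with basis $M_L$, and let $A_\sigma$ be the matrix of $[\sigma]$. Let $x$ be the basis vector of the identity and $y$ the sum of the accepting classes. Then $\langle xA_w,y\rangle=\mathbf 1(w\in L)$.

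A maximal chain of invariant subspaces makes the matrices block triangular, with $r\le|M_L|$ irreducible diagonal blocks. Each diagonal block gives a quotient of $M_L$, which has no triple by Lemma A.1. By Lemma 5.2, we may take all diagonal blocks to be contractions.

For $0<t\le1$, rescale the bases of successive blocks by successive powers of $t$, so that every off-diagonal block is multiplied by a positive power of $t$. In the new basis,
$$\|A_\sigma\|\le1+Ct,\qquad|x||y|\le Ct^{-(r-1)},$$
where $C\ge1$ depends only on $L$. Choose $t$ with $Ct=\delta:=\alpha/(2k)$, and run Algorithm 3 on the contractions $A_\sigma/(1+\delta)$.

The mean score is $(1+\delta)^{-|w|}\mathbf 1(w\in L)$, which is within $\delta|w|$ of the truth. Histories have average length at most $k$, so the bias is at most $\alpha/2$. Since $B=O(k^{r-1})$, Lemma 2.5 proves the first claim.

For arbitrary $L$, put $K=\lceil2k/\alpha\rceil$ and take the words of length at most $K$ as an orthonormal basis. Let $A_\sigma$ send $w$ to $w\sigma$, or to zero if $|w|=K$. This is a contraction. Let $x$ be the empty word and $y$ the sum of the basis words in $L$. The score is unbiased except on histories longer than $K$, where its mean is zero. These make up at most an $\alpha/2$ fraction of the users, and $B=\exp(O(k))$. ∎

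### D Proofs for Section 6

**Proof of Theorem 6.1.** *The inputs.* Choose words representing $e,f,g$, and a prefix and suffix that distinguish $e$ from $gf$. Pad these five words with blanks to a common length $\ell$.

A *block* $(x,y)\in\{0,1\}^2$ has two halves. The first is $e$ if $x=0$ and $g$ if $x=1$. The second is $e$ if $y=0$ and $f$ if $y=1$. Each user receives $k$ consecutive slots, holding the prefix, $n=\lfloor k/(2\ell)\rfloor-1$ blocks, the suffix, and blanks.

The block $(1,1)$ has class $gf$, and all other blocks have class $e$. Moreover, $e(gf)=(gf)e=gf$. So membership in $L$ is a function $\phi(j)$ of the number $j$ of blocks $(1,1)$. Complementing $L$ if necessary, we have $\phi(0)=0$ and $\phi(1)=1$.

For $z\in[0,1/2]$, a user *of rate $z$* has independent blocks with
$$\mathbb P(0,0)=\mathbb P(0,1)=\tfrac14,\qquad\mathbb P(1,0)=\tfrac12-z,\qquad\mathbb P(1,1)=z.$$
Its acceptance probability $\Phi(z)$ satisfies $\Phi(0)=0$ and $\Phi(1/n)\ge(1-1/n)^{n-1}>0.36$.

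*Step 1: a bound in the complex plane.* Fix the data of all users but one, and let $p(z)$ be the expected output when that user has rate $z$. We claim that the polynomial $p$ satisfies
$$|p(z)|\le\exp(4\Lambda n|z|^2)\qquad\text{for all }z\in\mathbb C.\tag{4}$$

Consider one block. Let $A_x$ and $B_y$ be the algorithm's transition kernels on its two halves, acting on functions of the state. The block acts by
$$P_z=P_0+zA_1(B_1-B_0),\qquad P_0=\tfrac14A_0(B_0+B_1)+\tfrac12A_1B_0.$$
At rate zero, let $s,s',s''$ be the states before, in the middle of, and after the block. Let $\mu$ and $\mu'$ be the distributions of $s$ and $s''$.

Take a bounded complex function $\psi$, and put $\Delta=(B_1-B_0)\psi$. Further conditioning decreases the expected conditional variance, so
$$\mathcal V:=\|\psi\|_{\mu'}^2-\|P_0\psi\|_\mu^2=\mathbb E\operatorname{var}(\psi(s'')\mid s)\ge\mathbb E\operatorname{var}(\psi(s'')\mid s,x,s')\ge\tfrac18\|\Delta\|^2_{\mu A_0}.$$
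The last step holds because $x=0$ has probability $1/2$, and then $y$ is uniform and contributes variance $|\Delta(s')|^2/4$.

Privacy of the middle state gives $\mu A_1\le\Lambda\,\mu A_0$. By Jensen's inequality,
$$\|A_1\Delta\|_\mu^2\le\|\Delta\|^2_{\mu A_1}\le8\Lambda\mathcal V.$$
Hence, by Cauchy–Schwarz,
$$\|P_z\psi\|_\mu\le\|P_0\psi\|_\mu+|z|\sqrt{8\Lambda\mathcal V}\le\sqrt{1+8\Lambda|z|^2}\;\|\psi\|_{\mu'}.$$
Apply this to the $n$ blocks from last to first. Start with the expected output given the state after the last block, which lies in $[0,1]$. This proves (4).

*Step 2: matching moments.* Put $D=\lfloor(n/\Lambda)^{1/3}/44\rfloor$ and $r=50D^2/n$. For large $k$ we have $D\geq1$ and $1/n\le r\le1/2$.

Suppose that a polynomial $q$ of degree at most $D$ is within $0.15$ of $\Phi$ on $[0,r]$. Markov's inequality states that $\max|q'|\le(2D^2/r)\max|q|$ on this interval. It gives
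$$0.06<q(1/n)-q(0)\le\frac{2.3D^2}{rn}=0.046,$$
a contradiction.

By the Hahn–Banach and Riesz representation theorems, there is a signed measure of norm one on $[0,r]$ that annihilates these polynomials and gives $\Phi$ an integral of at least $0.15$. Its positive and negative parts each have mass $1/2$. Doubling them yields probability measures $\lambda_1,\lambda_0$ with equal moments up to order $D$ and with $\int\Phi\,d(\lambda_1-\lambda_0)\ge0.3$.

*Step 3: a hybrid argument.* Let the users draw their rates independently, either all from $\lambda_0$ or all from $\lambda_1$. By accuracy, the two expected outputs differ by at least $0.3-2\alpha\ge0.1$. Switch the users one at a time. For some user and some fixed data of the others,
$$\int p\,d(\lambda_1-\lambda_0)\ge\frac{0.1}U.$$

Write $p(z)=\sum_jp_jz^j$. Cauchy's estimate on $|z|=2r$, together with (4), gives $|p_j|r^j\le2^{-j}\exp(16\Lambda nr^2)$. Also $16\Lambda nr^2=40000\Lambda D^4/n\le D/2$. Therefore
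$$\frac{0.1}U\le\sum_{j>D}|p_j|r^j\le2^{-D}\exp(D/2)\le1.2^{-D}.$$
Since $D=\Theta(k^{1/3})$, the theorem follows. ∎

**Proof of Theorem 6.2.** The lower bound is Theorem 6.1. For the upper bound, we estimate the density of the complement. Let $j(w)$ count the occurrences of $\mathtt{aa}$ in $w$. Put
$$\delta=\alpha/4,\quad K=\lceil k/\delta\rceil,\quad t_0=K^{-1/3},\quad\eta=\tanh(\varepsilon/8),\quad R=1+t_0^2/\eta^2.$$
The register has three parts.

- A fixed number $\zeta=\exp(it)$, with $t$ uniform in $[-t_0,t_0]$.
- A sign $b$, redrawn after each event, with mean $-\eta$ if the last event is $\mathtt a$ and mean $\eta$ otherwise (also initially).
- A unit vector $X\in\mathbb C^{K+1}=\mathbb R^{2K+2}$, maintained as in Algorithm 3 with the present $\eta$ and with $x$ equal to the basis vector $\mathbf e_0$.

Let $H$ be the shift $\mathbf e_m\mapsto\mathbf e_{m+1}$, with $\mathbf e_m=0$ for $m>K$. On an event, before redrawing $b$, update $X$ using the contraction $\gamma H/R$. Here $\gamma=1$ on event $\mathtt b$, and $\gamma=1+(\zeta-1)c(b)$ on event $\mathtt a$, with $c$ as in Section 4. This is a contraction because
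$$|1+(\zeta-1)c(b)|^2=1+|\zeta-1|^2\,\frac{1-\eta^2}{4\eta^2}\le R^2.$$

Given $\zeta$, the factors $\gamma$ are independent. A factor has mean $\zeta$ if its event completes $\mathtt{aa}$, and mean $1$ otherwise. By the proof of Theorem 5.1, given $\zeta$, the vector $X$ has density $1+\eta\langle X,v\rangle$ with
$$v=R^{-|w|}\zeta^{j(w)}\mathbf e_{|w|},$$
and it is independent of the current $b$. Each of $b$ and $X$ costs $\varepsilon/4$, so the register distributions are $\varepsilon/2$-close.

Let $G$ be the outer function on the unit disc with boundary modulus $\delta^{1-\pi/t_0}$ on the arc $|t|\le t_0$ and $\delta$ elsewhere. It is bounded and analytic. The logarithm of its boundary modulus has mean zero, so we may take $G(0)=1$. Hence
$$\frac1{2\pi}\int_{-\pi}^{\pi}G(\zeta)\zeta^j\,dt=\mathbf 1(j=0)\qquad(j\ge0).$$
Restricting the integral to the arc changes it by at most $\delta$. Define the score as
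$$\frac{2K+2}\eta\cdot\frac{t_0}\pi\cdot\operatorname{Re}\Big(G(\zeta)\sum_{m=0}^KR^mX_m\Big).$$
For $|w|\le K$, its mean is the real part of the restricted integral. For longer histories, which make up at most a $\delta$ fraction of the users, its mean is zero. The bias is thus at most $\alpha/2$, and
$$B=O\big(K^{3/2}R^K\delta^{-\pi/t_0}\big)=\exp(O(k^{1/3})).$$
Lemma 2.5 completes the proof. ∎

**Proof of Theorem 6.3.** The upper bound is Theorem 5.3. For the lower bound, use $n=\lfloor k/4\rfloor$ blocks as in the proof of Theorem 6.1, with $e,f,g$ represented by $\mathtt b,\mathtt{ab},\mathtt{ba}$. The number of occurrences of $\mathtt{aa}$ is $j=\sum_ix_iy_i$.

Fix all users but one, and give that user uniform independent blocks. Define $A_x,B_y,\mu,\mu'$ as before, now under this distribution. Put $\psi_\pm=(B_0\pm B_1)\psi/2$ and
$$W\psi=\mathbb E[(-1)^{xy}\psi(s'')\mid s]=\tfrac12(A_0\psi_++A_1\psi_-).$$
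Jensen's inequality and privacy of the middle state give
$$\|\psi\|^2_{\mu'}\ge\frac12\sum_{x=0}^1\big(\|\psi_+\|^2_{\mu A_x}+\|\psi_-\|^2_{\mu A_x}\big)\ge\frac{1+1/\Lambda}2\big(\|\psi_+\|^2_{\mu A_0}+\|\psi_-\|^2_{\mu A_1}\big)\ge(1+1/\Lambda)\|W\psi\|_\mu^2.$$
Iterating over the blocks, $|\mathbb E[(-1)^jF]|\le\vartheta:=(1+1/\Lambda)^{-n/2}$. Also $\mathbb E(-1)^j=2^{-n}\le\vartheta$. Therefore
$$\big|\mathbb E[F\mid j\text{ even}]-\mathbb E[F\mid j\text{ odd}]\big|=\frac{2\,|\operatorname{cov}(F,(-1)^j)|}{1-4^{-n}}\le6\vartheta.$$
Switch the users one at a time from the even to the odd conditional distribution. The density changes from $0$ to $1$, so $1-2\alpha\le6U\vartheta$. Hence $U\ge\exp(\Omega(k))$. ∎
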